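\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbf{R}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\X}{\mathfrak{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the thresholding estimate\\ for the kernel-based multi-scale algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lot and Rieger write the kernel-based multi-scale method as one block triangular system, discard the entries that couple distant points, and bound the resulting error. We give a short proof of this bound in their setting: quasi-uniform point sets and a compactly supported kernel of Sobolev type, scaled in proportion to the fill distance. One Chebyshev series controls a weighted Lebesgue function on each level, and one scalar recursion carries the estimate through the levels. The only quoted ingredient is the textbook lower bound for the smallest eigenvalue of a kernel matrix. Under the normalization implicit in the original argument, we recover its explicit constants. The dependence on the number $L$ of levels improves from $e^{O(L^2)}$ to $e^{O(L)}$, so the relative cut-off radius can be of order $L$ instead of $L^2$.
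\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a continuous function $f$ on a bounded domain $\Omega\subset\R^d$ is known only at scattered points and has to be approximated everywhere. Interpolation with a single radial basis function forces a compromise between accuracy and conditioning. The multi-scale method of Floater and Iske \cite{FI} avoids it by interpolating successive residuals on finer and finer point sets, with kernels of shrinking support. Its convergence on bounded domains was proved by Wendland \cite{W10}.

To treat all $L$ levels in parallel, Lot and Rieger \cite{LR} collect them in one linear system and factor it. The triangular factor consists of values of cardinal functions. It is made sparse by dropping the entries whose two points are at least $T$ separation distances apart. Their main estimate \cite[Theorem 19]{LR} says that, for $L$ and $T$ large enough, the solutions $\vec\beta$ and $\tilde{\vec\beta}$ of the full and the thresholded triangular system satisfy
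\begin{equation}\label{eq:target}
\|\vec\beta-\tilde{\vec\beta}\|_2\le \sqrt{N(1)}\,e^{-\theta T/2}\,(c_h\mu)^{-dL^2}\,\|f\|_{L_\infty(\Omega)} .
\end{equation}
Here $N(1)$ is the size of the coarsest set, $c_h$ and $\mu$ describe the refinement, and $\theta>0$ is explicit. From \eqref{eq:target} they deduce an $L_2$ bound for the difference of the two approximants $f_L$ and $\tilde f_L$ \cite[Theorem 22]{LR}.

The proof in \cite{LR} starts from the entrywise decay of inverse kernel matrices, quoted from \cite{DW}, and passes to pointwise decay of the cardinal functions. It then bounds four row and column sums by counting points in annuli, combines them into spectral norms, and follows the perturbation through $L$ Jacobi steps. Further estimates for the coefficients and for overlapping supports lead to the $L_2$ bound.

We work with row sums only. They do not increase when entries are dropped, and they do not depend on the number of points on the finer level. Lemma \ref{lem:weighted} obtains all the required row sums at once, directly from a series for the inverse kernel matrix. Forward substitution then gives, under Assumptions \ref{ass:kernel} and \ref{ass:points} and for all $L\ge1$ and $T>0$,
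\[
\max\bigl\{\|\vec\beta-\tilde{\vec\beta}\|_\infty,\ \|f_L-\tilde f_L\|_{L_\infty(\R^d)}\bigr\}\le(1+2\Lambda)^L e^{-\theta T}\|f\|_{L_\infty(\Omega)},
\]
with the same $\theta$ and a constant $\Lambda$ independent of $L$ and $T$; see Theorem \ref{thm:main}. Both results of \cite{LR} follow by comparing constants. Theorem \ref{thm:beta} gives \eqref{eq:target} under the original condition on $L$ and for every $T>0$. Theorem \ref{thm:L2} gives the $L_2$ bound for $T$ at least a fixed multiple of $L$, whereas the original proof requires $T$ of order $L^2$. The explicit constants refer to a normalization of the kernel and its scale that is tacit in \cite{LR}; see Remark \ref{rem:norm}.

The tools are known. Deriving decay of an inverse matrix from polynomial approximation of $1/\lambda$ is the idea of Demko, Moss and Smith \cite{DMS}, and Chebyshev expansions are used for this purpose in \cite{BR}. Exponential decay of the cardinal functions and boundedness of the Lebesgue constant in the present scaling are due to De Marchi and Wendland \cite{DW}. Lemma \ref{lem:weighted} is a combined form of these two facts with a direct proof. The closest precedent for our recursion is \cite[Lemma 12]{LR26}, where the residuals of an adaptive scheme are bounded by powers of one plus the Lebesgue constant. An induction over the levels also gives the decay of the multilevel cardinal basis in \cite[Theorem 3.12]{GKW}. A perturbation analysis for a different compression, with Mat\'ern kernels, is in \cite[Section 4]{AKMW}.

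Section \ref{sec:setting} fixes the assumptions. Section \ref{sec:matrix} recalls the factorization and proves the weighted bound. Section \ref{sec:threshold} contains the thresholding estimates and their consequences for the total error and the cost.

\section{Notation and basic setting}\label{sec:setting}

We use the Fourier transform $\widehat\Phi(\vec\omega)=(2\pi)^{-d/2}\int_{\R^d}\Phi(\vec x)e^{-i\vec x\cdot\vec\omega}\,d\vec x$. The largest absolute row sum of a matrix is denoted by $\|\cdot\|_{\infty\to\infty}$. Throughout, $f:\Omega\to\R$ is bounded and continuous.

\begin{assumption}\label{ass:kernel}
The function $\Phi:\R^d\to\R$ is continuous, radial and supported in the closed unit ball, and $\Phi(0)\le1$. For some $\tau>d/2$ and $c_\Phi,C_\Phi>0$,
\[
c_\Phi(1+\|\vec\omega\|_2^2)^{-\tau}\le\widehat\Phi(\vec\omega)\le C_\Phi(1+\|\vec\omega\|_2^2)^{-\tau},\qquad \vec\omega\in\R^d .
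\]
We write $\Phi_\delta=\delta^{-d}\Phi(\cdot/\delta)$, so that $\widehat{\Phi_\delta}(\vec\omega)=\widehat\Phi(\delta\vec\omega)$.
\end{assumption}

Such a function is positive definite, and hence $|\Phi|\le\Phi(0)\le1$. For a finite set $X\subset\Omega$ with at least two points, the fill distance and the separation distance are
\[
h_{X,\Omega}=\sup_{\vec x\in\Omega}\min_{\vec y\in X}\|\vec x-\vec y\|_2,\qquad
q_X=\frac12\min_{\vec x,\vec y\in X,\ \vec x\ne\vec y}\|\vec x-\vec y\|_2 .
\]
The open balls of radius $q_X$ about the points of $X$ are disjoint. Comparing volumes gives
\begin{equation}\label{eq:packing}
\#\{\vec y\in X:\|\vec x-\vec y\|_2\le r\}\le(1+r/q_X)^d,\qquad \vec x\in\R^d,\ r\ge0 .
\end{equation}

\begin{assumption}\label{ass:points}
The domain $\Omega$ is bounded and Lipschitz. The sets $X_\ell=\{\vec x^{(\ell)}_1,\dots,\vec x^{(\ell)}_{N(\ell)}\}\subset\Omega$, $\ell\ge1$, have fill distances $h_\ell$ and separation distances $q_\ell$ with
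\[
c_h\mu h_\ell\le h_{\ell+1}\le\mu h_\ell,\qquad q_\ell\le h_\ell\le c_qq_\ell ,
\]
where $c_h\in(0,1]$, $\mu\in(0,1)$ and $\mu^{-d}>2$. The scales are $\delta_\ell=\nu h_\ell$ with a fixed $\nu\ge1$.
\end{assumption}

The sets need not be nested. We abbreviate
\[
N=\sum_{\ell=1}^LN(\ell),\qquad \sigma=(c_h\mu)^{-d}>2,\qquad p=\nu c_q ,
\]
and note that $p\ge c_q\ge1$ and $q_\ell\le\delta_\ell\le pq_\ell$.

The multi-scale approximant is $f_L=s_1+\dots+s_L$. Here $s_\ell$ is the linear combination of the functions $\Phi_{\delta_\ell}(\cdot-\vec x_i^{(\ell)})$ that interpolates $f-s_1-\dots-s_{\ell-1}$ on $X_\ell$.

We quote one standard result, which also supplies the constants used in \cite{LR}.

\begin{theorem}[{\cite[Theorem 12.3]{W05}}]\label{thm:eig}
Let $\Psi:\R^d\to\R$ be even, continuous and integrable with $\widehat\Psi>0$, and let $X=\{\vec x_i\}$ be finite with separation distance $q$. Then
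\[
\lambda_{\min}\bigl((\Psi(\vec x_i-\vec x_j))_{i,j}\bigr)\ge C_d\,q^{-d}\inf_{\|\vec\omega\|_2\le2M_d/q}\widehat\Psi(\vec\omega),
\]
where $M_d=12\bigl(\pi\Gamma^2(\frac d2+1)/9\bigr)^{1/(d+1)}$ and $C_d=(M_d/2^{3/2})^d/\bigl(2\Gamma(\frac d2+1)\bigr)$.
\end{theorem}

For $\Psi=\Phi_\delta$ with $\delta\le pq$ this yields
\begin{equation}\label{eq:K}
\lambda_{\min}\ge q^{-d}/K,\qquad K:=(C_dc_\Phi)^{-1}(1+4M_d^2p^2)^\tau .
\end{equation}
If we take $\delta=q$, the diagonal entries are at most $q^{-d}$. Hence $K\ge1$. As in \cite{LR}, we set
\begin{equation}\label{eq:constants}
z=4^dK,\qquad \rho=\frac{\sqrt z-1}{\sqrt z+1},\qquad
\theta=\frac{\log(1/\rho)}{2\sqrt d\max\{p,4\}},\qquad
C_\Sigma=\sum_{n=0}^\infty(n+2)^de^{-\theta n}.
\end{equation}
Our estimates are expressed through
\begin{equation}\label{eq:Lambda}
\Lambda:=2\sqrt K\,p^{d/2}e^{\theta p}C_\Sigma .
\end{equation}
Since $C_\Sigma\ge2^d$, we have $\Lambda\ge(2c_q)^{d/2}\ge1$.

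\section{Matrix formulation}\label{sec:matrix}

Let $\vec b_\ell(\vec x)=\bigl(\Phi_{\delta_\ell}(\vec x-\vec x_i^{(\ell)})\bigr)_{i=1}^{N(\ell)}$. Let $B_{k\ell}$ be the matrix with rows $\vec b_\ell(\vec x_j^{(k)})^\top$, $1\le j\le N(k)$, and put $A_\ell=B_{\ell\ell}$. With $s_\ell=\vec b_\ell^\top\vec\alpha^{(\ell)}$ and $\mathbf f^{(k)}=f|_{X_k}$, the interpolation conditions become
\[
A_k\vec\alpha^{(k)}+\sum_{\ell<k}B_{k\ell}\vec\alpha^{(\ell)}=\mathbf f^{(k)},\qquad 1\le k\le L .
\]
The cardinal functions $\chi_i^{(\ell)}$ of level $\ell$ are the entries of $\vec\chi^{(\ell)}(\vec x)=A_\ell^{-1}\vec b_\ell(\vec x)$. Thus $\X_{k\ell}:=B_{k\ell}A_\ell^{-1}$ has the rows $\vec\chi^{(\ell)}(\vec x^{(k)}_j)^\top$. Following \cite{LR}, we split the system into a block diagonal and a block triangular part,
\begin{equation}\label{eq:split}
A_k\vec\alpha^{(k)}=\vec\beta^{(k)},\qquad
\vec\beta^{(k)}=\mathbf f^{(k)}-\sum_{\ell<k}\X_{k\ell}\vec\beta^{(\ell)},\qquad 1\le k\le L .
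\end{equation}
In these variables,
\begin{equation}\label{eq:fL}
f_L(\vec x)=\sum_{\ell=1}^L\vec\chi^{(\ell)}(\vec x)^\top\vec\beta^{(\ell)} .
\end{equation}

\subsection{The block diagonal system}

The following bound contains everything we need about the matrices $A_\ell^{-1}$.

\begin{lemma}\label{lem:weighted}
Under Assumptions \ref{ass:kernel} and \ref{ass:points}, for every level $\ell$ and every $\vec x\in\R^d$,
\begin{equation}\label{eq:weighted}
\sum_{i=1}^{N(\ell)}\bigl|\chi_i^{(\ell)}(\vec x)\bigr|\,e^{\theta\|\vec x-\vec x_i^{(\ell)}\|_2/q_\ell}\le\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $\ell$. By \eqref{eq:packing} and $\delta\ge q$,
\[
\|\vec b(\vec x)\|_2\le\|\vec b(\vec x)\|_1\le\delta^{-d}(1+\delta/q)^d\le(2/q)^d .
\]
This also bounds the row sums of $A$. Together with \eqref{eq:K}, it places the spectrum of $A$ in $[a,za]$, where $a=q^{-d}/K$. The symmetric matrix
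\[
S=\frac{(z+1)\,\id-(2/a)A}{z-1}
\]
therefore has its spectrum in $[-1,1]$. The Chebyshev polynomials $P_n$, defined by $P_n(\cos t)=\cos nt$, satisfy $\|P_n(S)\|_{2\to2}\le1$. We apply the Poisson kernel identity
\[
1+2\sum_{n\ge1}\rho^n\cos nt=\frac{1-\rho^2}{1-2\rho\cos t+\rho^2}=\frac{2\sqrt z}{z+1-(z-1)\cos t}
\]
to the eigenvalues of $S$ and obtain
\[
a\sqrt z\,A^{-1}=\id+2\sum_{n\ge1}\rho^nP_n(S).
\]
Multiply by $\vec b(\vec x)$ and use $a\sqrt z=(2/q)^d/\sqrt K$. This gives
\[
\vec\chi(\vec x)=\sum_{n\ge0}\vec v_n,\qquad \|\vec v_n\|_2\le2\sqrt K\rho^n,
\]
where $\vec v_n$ is a scalar multiple of $P_n(S)\vec b(\vec x)$.

The vector $\vec b(\vec x)$ is supported on the nodes within distance $\delta$ of $\vec x$, and $S$ only couples nodes at distance at most $\delta$. So $\vec v_n$ is supported on the nodes within distance $(n+1)\delta\le(n+1)pq$ of $\vec x$. By \eqref{eq:packing} there are at most $p^d(n+2)^d$ such nodes, and their weights in \eqref{eq:weighted} are at most $e^{\theta p(n+1)}$. The Cauchy--Schwarz inequality now bounds the left-hand side of \eqref{eq:weighted} by
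\[
2\sqrt K\,p^{d/2}e^{\theta p}\sum_{n\ge0}(n+2)^{d/2}\bigl(\rho e^{\theta p}\bigr)^n .
\]
By \eqref{eq:constants} we have $\rho\le e^{-2\theta p}$. Hence $\rho e^{\theta p}\le e^{-\theta}$, and the last sum is at most $C_\Sigma$.
\end{proof}

\subsection{The lower block triangular system}

Let $M$ have the blocks $-\X_{k\ell}$ for $k>\ell$ and zero blocks otherwise. The second part of \eqref{eq:split} reads $(\id-M)\vec\beta=\mathbf f$, where $\vec\beta,\mathbf f\in\R^N$ collect all levels.

The algebraic results of \cite{LR} follow, as they do there, from $M^L=0$. First, $(\id-M)^{-1}=\sum_{t<L}M^t$. For $k>\ell$, its block $(k,\ell)$ is thus the sum of $(-1)^t\X_{k_0k_1}\cdots\X_{k_{t-1}k_t}$ over all chains $k=k_0>\dots>k_t=\ell$, which is the inverse formula of \cite[Theorem 9]{LR}. Second, the Jacobi iterates $\vec\beta_{m+1}=\mathbf f+M\vec\beta_m$ have the error $M^m(\vec\beta_0-\vec\beta)$, so they are exact after $L$ steps \cite[Theorem 11]{LR}. The same holds for any matrix obtained from $M$ by dropping entries. We may therefore analyse the solutions themselves and disregard the iteration.

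\section{Thresholding}\label{sec:threshold}

Fix $T>0$. For $k>\ell$, let $\tilde\X_{k\ell}$ arise from $\X_{k\ell}$ by replacing the entry $\chi_i^{(\ell)}(\vec x_j^{(k)})$ with zero whenever $\|\vec x_j^{(k)}-\vec x_i^{(\ell)}\|_2\ge Tq_\ell$. Let $\tilde M(T)$ have the blocks $-\tilde\X_{k\ell}$. The thresholded system is
\begin{equation}\label{eq:psplit}
A_k\tilde{\vec\alpha}^{(k)}=\tilde{\vec\beta}^{(k)},\qquad
\tilde{\vec\beta}^{(k)}=\mathbf f^{(k)}-\sum_{\ell<k}\tilde\X_{k\ell}\tilde{\vec\beta}^{(\ell)},\qquad 1\le k\le L .
\end{equation}
Its approximant $\tilde f_L=\sum_\ell\vec b_\ell^\top\tilde{\vec\alpha}^{(\ell)}$ is given by \eqref{eq:fL} with $\tilde{\vec\beta}$ in place of $\vec\beta$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:kernel} and \ref{ass:points}, for all $L\ge1$ and $T>0$,
\[
\max\bigl\{\|\vec\beta-\tilde{\vec\beta}\|_\infty,\ \|f_L-\tilde f_L\|_{L_\infty(\R^d)}\bigr\}\le(1+2\Lambda)^Le^{-\theta T}\|f\|_{L_\infty(\Omega)} .
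\]
\end{theorem}

\begin{proof}
Put $\varepsilon=e^{-\theta T}$ and $F=\|f\|_{L_\infty(\Omega)}$. The weights in \eqref{eq:weighted} are at least $1$, and at least $1/\varepsilon$ on the discarded entries. Hence
\[
\|\X_{k\ell}\|_{\infty\to\infty}\le\Lambda,\qquad
\|\tilde\X_{k\ell}\|_{\infty\to\infty}\le\Lambda,\qquad
\|\X_{k\ell}-\tilde\X_{k\ell}\|_{\infty\to\infty}\le\varepsilon\Lambda .
\]
Subtracting \eqref{eq:psplit} from \eqref{eq:split} gives
\begin{equation}\label{eq:diff}
\vec\beta^{(k)}-\tilde{\vec\beta}^{(k)}=-\sum_{\ell<k}\Bigl[\X_{k\ell}\bigl(\vec\beta^{(\ell)}-\tilde{\vec\beta}^{(\ell)}\bigr)+\bigl(\X_{k\ell}-\tilde\X_{k\ell}\bigr)\tilde{\vec\beta}^{(\ell)}\Bigr].
\end{equation}
Define
\[
w_k=\|\tilde{\vec\beta}^{(k)}\|_\infty+\varepsilon^{-1}\|\vec\beta^{(k)}-\tilde{\vec\beta}^{(k)}\|_\infty,\qquad
y_k=F+2\Lambda\sum_{\ell<k}w_\ell .
\]
The first term of $w_k$ is at most $F+\Lambda\sum_{\ell<k}w_\ell$ by \eqref{eq:psplit}. The second is at most $\Lambda\sum_{\ell<k}w_\ell$ by \eqref{eq:diff}. So $w_k\le y_k$, and $y_{k+1}=y_k+2\Lambda w_k\le(1+2\Lambda)y_k$. Since $y_1=F$,
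\[
\Lambda\sum_{\ell=1}^L\|\vec\beta^{(\ell)}-\tilde{\vec\beta}^{(\ell)}\|_\infty\le\varepsilon\,y_{L+1}\le\varepsilon(1+2\Lambda)^LF .
\]
The left-hand side dominates $\|\vec\beta-\tilde{\vec\beta}\|_\infty$ because $\Lambda\ge1$. It dominates $|f_L(\vec x)-\tilde f_L(\vec x)|$ for every $\vec x$ by \eqref{eq:fL} and \eqref{eq:weighted}.
\end{proof}

The proof only uses that no entry at distance below $Tq_\ell$ is discarded. It therefore also covers the radius $T\max\{q_k,q_\ell\}$, which is identified with $Tq_\ell$ in \cite{LR}.

It remains to compare constants. The condition on $L$ in \cite[Assumption 18]{LR} is
\begin{equation}\label{eq:largeL}
2CC_\Sigma L\,e^{\theta/L}c_q^{d/(2L)-d/2}\le\sigma^{L/2},\qquad
C=2Ke^{2\theta\sqrt d}e^{\theta p}(1+p)^d .
\end{equation}
Here $C$ is the prefactor in \cite[(30)]{LR}. (When it is restated in the proof of \cite[Lemma 13]{LR}, $C_\Phi$ is misprinted for $4M_d^2$.) From $K\ge1$ and $p\ge c_q\ge1$ we get $\Lambda\le CC_\Sigma c_q^{-d/2}$. For $L\ge2$, condition \eqref{eq:largeL} thus implies
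\begin{equation}\label{eq:compare}
1+2\Lambda\le2\Lambda L\le\sigma^{L/2}.
\end{equation}

\begin{theorem}\label{thm:beta}
Let Assumptions \ref{ass:kernel} and \ref{ass:points} hold and let $L$ satisfy \eqref{eq:largeL}. Then, for every $T>0$,
\[
\|\vec\beta-\tilde{\vec\beta}\|_2\le\sqrt{N(1)}\,e^{-\theta T}(c_h\mu)^{-dL^2}\|f\|_{L_\infty(\Omega)} .
\]
In particular, the estimate \eqref{eq:target} of \cite[Theorem 19]{LR} holds.
\end{theorem}

\begin{proof}
For $L=1$ we have $\vec\beta=\tilde{\vec\beta}$, so let $L\ge2$. The closed balls of radius $h_1$ about the points of $X_1$ cover $\Omega$. By \eqref{eq:packing} and $q_\ell\le h_1$,
\[
N(\ell)\le N(1)(2h_1/q_\ell)^d\le N(1)(2c_q)^d\sigma^{\ell-1}\le N(1)\Lambda^2\sigma^{\ell-1}.
\]
Summing over $\ell$ and using $\sigma>2$ and \eqref{eq:compare}, we find $\sqrt N\le\sqrt{N(1)}\,\Lambda\sigma^{L/2}\le\sqrt{N(1)}\,\sigma^L$. Theorem \ref{thm:main} and \eqref{eq:compare} now give
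\[
\|\vec\beta-\tilde{\vec\beta}\|_2\le\sqrt N\,\|\vec\beta-\tilde{\vec\beta}\|_\infty\le\sqrt{N(1)}\,\sigma^{L+L^2/2}e^{-\theta T}\|f\|_{L_\infty(\Omega)} .
\]
Finally, $L+L^2/2\le L^2$.
\end{proof}

\subsection{Error coupling}

Let $V_d$ be the volume of the unit ball. The constant in \cite[Theorem 22]{LR} is
\[
c_f=K\bigl(N(1)\,V_d\,q_1^d\,(1+2p)^d\,\nu^{-d}\bigr)^{1/2}.
\]

\begin{theorem}\label{thm:L2}
Let Assumptions \ref{ass:kernel} and \ref{ass:points} hold. Suppose that
\begin{enumerate}
\item[(a)] $\theta T\ge\frac43L\log(1+2\Lambda)$, or
\item[(b)] $L$ satisfies \eqref{eq:largeL} and $\theta T\ge4L^2\log\sigma$.
\end{enumerate}
Then
\[
\|f_L-\tilde f_L\|_{L_2(\Omega)}\le c_f\,e^{-\theta T/4}\|f\|_{L_\infty(\Omega)} .
\]
\end{theorem}

\begin{proof}
For $L=1$ the left-hand side vanishes. For $L\ge2$, (b) implies (a) by \eqref{eq:compare}. Under (a) we have $(1+2\Lambda)^Le^{-\theta T}\le e^{-\theta T/4}$. The covering from the previous proof gives $|\Omega|\le N(1)V_d(c_qq_1)^d\le c_f^2$. The claim follows from Theorem \ref{thm:main} and $\|\cdot\|_{L_2(\Omega)}\le|\Omega|^{1/2}\|\cdot\|_{L_\infty(\Omega)}$.
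\end{proof}

Case (b) is \cite[Theorem 22]{LR}, improved by a factor $\sqrt L$. The lower bound on $T$ in (b) is not printed in the statement of that theorem. It is imposed in its proof, see \cite[proof of Lemma 20 and Remark 23]{LR}, and we do not claim the estimate without a lower bound on $T$.

For the total error we recall \cite[Theorem 1]{W10}. In our setting, suppose that $h_1$ is sufficiently small and that $\gamma/\mu\le\nu\le1/h_1$ for a fixed $\gamma>0$. Then there are constants $C_1=C_1(\gamma)$ and $C_2$ such that
\begin{equation}\label{eq:wendland}
\|f-f_L\|_{L_2(\Omega)}\le C_2(C_1\mu^\tau)^L\|f\|_{H^\tau(\Omega)},\qquad f\in H^\tau(\Omega),\ L\ge1 .
\end{equation}
Let $C_4$ be the norm of the embedding $H^\tau(\Omega)\subset L_\infty(\Omega)$.

\begin{corollary}\label{cor:total}
Let Assumptions \ref{ass:kernel} and \ref{ass:points} hold, and let \eqref{eq:wendland} hold with $\eta:=C_1\mu^\tau<1$. If $T\ge\frac L\theta\log\frac{1+2\Lambda}{\eta}$, then
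\[
\|f-\tilde f_L\|_{L_2(\Omega)}\le\bigl(C_2+C_4|\Omega|^{1/2}\bigr)\,\eta^L\,\|f\|_{H^\tau(\Omega)},\qquad f\in H^\tau(\Omega).
\]
\end{corollary}

\begin{proof}
The choice of $T$ gives $(1+2\Lambda)^Le^{-\theta T}\le\eta^L$. Combine Theorem \ref{thm:main} with \eqref{eq:wendland} by the triangle inequality.
\end{proof}

\begin{remark}\label{rem:norm}
{\rm
The conventions $\Phi(0)\le1$ and $\nu\ge1$ are not listed in \cite{LR}. The proofs of Lemmas 7 and 8 there use $|\Phi|\le1$ and $\Phi_{\delta_\ell}(0)\le q_\ell^{-d}$, which is what these conventions provide. Also, $\nu\ge1$ follows from the range of $\nu$ stated in \cite{LR} whenever $h_1\le1$.

Both conventions affect only the constants. Dividing $\Phi$ by $\Phi(0)$ changes none of $\vec\beta$, $\tilde{\vec\beta}$, $f_L$, $\tilde f_L$. If $0<\nu<1$, compute all constants with $\nu=1$. On a level with $\delta_\ell\ge q_\ell$, the proof of Lemma \ref{lem:weighted} is unchanged. On a level with $\delta_\ell<q_\ell$, the cardinal functions are $\Phi((\cdot-\vec x_i^{(\ell)})/\delta_\ell)/\Phi(0)$. Their supports are disjoint, so the sum in \eqref{eq:weighted} is at most $e^\theta\le\Lambda$. The remaining proofs apply as written.
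}
\end{remark}

\subsection{Computational cost}

By \eqref{eq:packing}, a row of $\tilde\X_{k\ell}$ has at most $(1+T)^d$ non-zero entries. Hence $\tilde M(T)$ has at most $(L-1)(1+T)^dN$ of them. For the smallest $T$ allowed in Corollary \ref{cor:total} this is $O(L^{d+1}N)$, while the same count gives $O(L^{2d+1}N)$ for the radius in Theorem \ref{thm:L2}(b). Once the entries are available, the triangular part of \eqref{eq:psplit} is solved in $O(L^{d+1}N)$ operations by forward substitution, or in $O(L^{d+2}N)$ operations by $L$ Jacobi steps. These counts do not include the computation of the entries or the solution of the block diagonal system.

\end{document}
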